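# Near-Optimal Bin Packing under Multi-Band Uncertainty with a Fixed Number of Bands

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the multi-band robust bin packing problem, which asks for the least number of identical multi-band robust knapsacks that hold a given set of items. For every fixed number K of bands and every fixed ε > 0, we give a polynomial algorithm that fills m ≤ (1+ε)OPT bins, violates no capacity, and leaves out at most m items. This yields a (2+ε)-approximation for arbitrary budgets. If the highest band has budget Γ_K ≥ 2, then all items can be packed into (1 + 1/(Γ_K−1) + ε)OPT + 1 bins, and for Γ_K ≥ 4 into (3/2)OPT bins. Thus K affects the running time but none of these guarantees. Unless P = NP, the ratio 3/2 and the order 1/Γ_K of the excess are best possible, and no constant ratio is achievable if K is part of the input.

## 1. Introduction

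In the classical bin packing problem, n weighted items have to be distributed over as few bins of capacity B as possible. No approximation ratio below 3/2 is achievable unless P = NP, but for every fixed ε > 0 a packing into (1+ε)OPT + O(1) bins can be found in polynomial time [10].

The Γ-robust bin packing problem (Γ-RBP) uses the uncertainty model of Bertsimas and Sim [2]: a bin has to remain feasible when up to Γ of its items deviate from their nominal weights. Bougeret et al. [4] give a 4.5-approximation and show that no asymptotic approximation scheme exists for Γ = 1 unless P = NP. In this model the items can be sorted by their deviations, which is also the basis of the knapsack algorithm of Monaci et al. [12].

Multi-band uncertainty, due to Bienstock [3] and Büsing and D'Andreagiovanni [6], gives every item K deviation values and limits the number of deviations in band k by a budget Γ_k. The items then have no useful order. Claßen, Koster and Schmeink [8] overcome this for a single knapsack by enumerating O(K! n^K) dual vectors. They name network planning, where many such knapsacks occur together, as the intended application. The most basic question of that kind is how many knapsacks are needed. We call it the K-band RBP. Repeatedly removing a largest feasible set with the help of [8] gives an O(log n)-approximation for fixed K. We are not aware of a constant ratio for any K ≥ 2.

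There are reasons to expect the ratio to grow with K. With d explicit scenarios one obtains vector bin packing, where no ratio o(log d) is achievable unless P = NP [13]. Moreover, a bin that exceeds a robust capacity only slightly may be far from any feasible bin, so rounding the weights does not help. The same difficulty arises for norm budgets [1].

We show that, for fixed K, the problem can nevertheless be solved almost optimally. Our main result, Theorem 4.4, is an approximation scheme up to one item per bin. It leads to the following guarantees for every fixed K and ε.

| Assumption | Number of bins |
|---|---|
| none | (2+ε)OPT |
| Γ_K ≥ 2 | (1 + 1/(Γ_K−1) + ε)OPT + 1 |
| Γ_K ≥ 4 | (3/2)OPT |
| no item can weigh more than B/θ, for an integer θ ≥ 1 | (1 + 1/θ + ε)OPT + 1 |

The budgets are part of the input, and the deviations of different items need not be related.

As in robust scheduling [5], we let every bin choose its own dual vector. The starting point is that the dual vectors at which an item is cheap form a convex set that is closed under componentwise minima. This lets us cut the dual space into a tree of bounded clusters. The clusters are not independent, because items can use spare capacity in distant bins. The main step is to show that, apart from items that can be packed elsewhere almost for free, items only move towards the root, and that those arriving from one subtree are interchangeable. A dynamic program (DP) then only has to count them.

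We use four known tools: LP-based clustering for facility location [14], geometric separators as applied to piercing problems [7, 15], linear grouping [10], and the rounding of basic solutions [11].

Section 2 gives a geometric formulation of the problem, and Section 3 constructs the tree of clusters. The DP and the main theorem follow in Section 4. Section 5 contains lower bounds, and Section 6 lists what remains open.

## 2. Geometric Formulation of the Multi-Band RBP

Item $i\in N=\{1,\dots,n\}$ has a nominal weight $\bar a_i$ and deviations $\hat a_i^1\le\dots\le\hat a_i^K$, all non-negative integers. The capacity $B$ and the budgets $\Gamma_k$ are positive integers. The *load* of $S\subseteq N$ is

$$\sum_{i\in S}\bar a_i+\max\Big\{\sum_{k=1}^K\sum_{i\in S_k}\hat a_i^k \;\Big|\; S_1,\dots,S_K\subseteq S\text{ disjoint},\ |S_k|\le\Gamma_k\Big\}.$$

The set $S$ is *feasible* if its load is at most $B$. We assume that no *peak weight* $\bar a_i+\hat a_i^K$ exceeds $B$, and write OPT for the least number of feasible sets partitioning $N$.

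In [8] the deviations increase strictly. This is equivalent: multiplying all weights and $B$ by $nK+1$, then adding $k$ to $\hat a_i^k$ and $nK$ to $B$, preserves the feasible sets.

By total unimodularity and LP duality [6, 8], the load of $S$ equals

$$\min_{\pi\ge0}\ \sum_k\Gamma_k\pi_k+\sum_{i\in S}\Big(\bar a_i+\max_k(\hat a_i^k-\pi_k)^+\Big).\tag{1}$$

From here to the end of Section 4, all weights are divided by $B+\frac12$. We substitute $q_k=\Gamma_k\pi_k$ and define

$$r(q)=1-\sum_kq_k,\qquad w_i(q)=\bar a_i+\max_k\Big(\hat a_i^k-\frac{q_k}{\Gamma_k}\Big)^+,\qquad s_i(q)=\frac{w_i(q)}{r(q)}.$$

A *position* is a point of $\Delta=\{q\ge0\mid r(q)>0\}$. We call $r(q)$ its *residual* and $s_i(q)$ the *size* of item $i$ at $q$. The function $w_i$ is convex and non-increasing. The size $s_i(0)<1$ is the scaled peak weight.

Throughout, $K$, a rational $\varepsilon\in(0,\frac14]$ and an integer $\theta\ge1$ are fixed. A *constant* depends on these three only. The first lemma is essentially due to [8].

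**Lemma 2.1.** *If $\sum_{i\in S}s_i(q)\le1$ for some $q\in\Delta$, then $S$ is feasible. One can compute in polynomial time a set $\Pi\subset\Delta$ that contains such a $q$ for every feasible $S$.*

*Proof.* By (1), the inequality implies that the unscaled load is at most $B+\frac12$, and this load is an integer.

The function in (1) is linear on the cells of the arrangement of the hyperplanes $\pi_k=0$, $\pi_k=\hat a_i^k$ and $\pi_k-\pi_l=\hat a_i^k-\hat a_i^l$. Its minimum is therefore attained at one of the $O(n^K)$ vertices. For feasible $S$ the scaled minimum is less than 1, so the corresponding $q$ lies in $\Delta$ and satisfies the inequality. ∎

We write $\|\cdot\|$ for the maximum norm and $\wedge$ for the componentwise minimum. For points in the closure of $\Delta$,

$$y\le x\ \text{ and }\ y\le x'\quad\Longrightarrow\quad\|x-x'\|\le r(y),\tag{2}$$

because all entries of $x-y$ and $x'-y$ lie in $[0,r(y)]$.

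**Lemma 2.2.** *Let $q,q'\in\Delta$ and $y=q\wedge q'$. Then $r(y)\ge\|q-q'\|$. Every point $x$ of the segment $[q,y]$ satisfies $\|x-q\|\le r(x)$ and $s_i(x)\le\max\{s_i(q),s_i(q')\}$ for all $i$.*

*Proof.* The distance bounds follow from (2). We have $w_i(y)=\max\{w_i(q),w_i(q')\}$ and $r(y)\ge\max\{r(q),r(q')\}$, which gives the size bound for $x=y$. It extends to the segment since $w_i$ is convex and $r$ is affine. ∎

For $\sigma>0$ and $L\ge2$, we define the *zone*

$$Z(c,\sigma,L)=\{x\in\Delta\mid \|x-c\|\le L\sigma,\ r(x)\ge\sigma/L\}.$$

**Lemma 2.3.** *For every zone one can compute a set of at most $A(L):=(4KL^2/\varepsilon+2)^K$ positions, called its net, with the following property. For every $x$ in the zone, some net point $h$ satisfies $s_i(h)\le(1+\varepsilon)s_i(x)$ for all $i$.*

*Proof.* Let $d=\varepsilon\sigma/(2KL)$. Take all positions $h$ whose entries are multiples of $d$ and satisfy $-L\sigma\le h_k-c_k\le L\sigma+d$. Rounding $x$ up to this grid increases no $w_i$, and it lowers the residual by at most $\varepsilon r(x)/2$. ∎

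Next, we attach a monotone path to every item. Let $\delta_i\ge0$ be the least number with $\sum_k\Gamma_k(\hat a_i^k-\delta_i)^+\le1$, and put $a_i=\bar a_i+\delta_i$. For $\lambda\ge0$ and $q\in\Delta$ let

$$t_i(\lambda)=\big(\Gamma_k(\hat a_i^k-\delta_i-\lambda)^+\big)_{k=1}^K,$$

$$\varphi_i(q)=\min\{\lambda\ge0\mid t_i(\lambda)\le q\}=\max_k\frac{(t_i(0)_k-q_k)^+}{\Gamma_k}.$$

The path lies in the closure of $\Delta$. We call $z_i=t_i(a_i/\varepsilon)$ the *home* of item $i$.

**Lemma 2.4.**

(a) *$w_i(q)=a_i+\varphi_i(q)$ for all $q\in\Delta$.*

(b) *If $\lambda\ge a_i/\varepsilon$ and $t_i(\lambda)\in\Delta$, then $w_i(t_i(\lambda))\le(1+\varepsilon)\lambda$.*

(c) *The function $r(t_i(\lambda))$ is continuous and non-decreasing, and $\lambda'\,r(t_i(\lambda))\le\lambda\,r(t_i(\lambda'))$ for $0\le\lambda'\le\lambda$.*

*Proof.* The number $w_i(q)-\bar a_i$ is the least $d\ge0$ with $\Gamma_k(\hat a_i^k-d)^+\le q_k$ for all $k$. Summing over $k$ shows $d\ge\delta_i$, and hence $d=\delta_i+\varphi_i(q)$. This proves (a), and (b) follows. Part (c) holds because $r(t_i(\lambda))$ is piecewise linear, non-decreasing, non-negative and concave. ∎

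## 3. A Decomposition of the Dual Space

### 3.1. Guide Points

We first compute O(OPT) positions that serve the items of any feasible bin almost as well as the position of that bin does.

**Lemma 3.1.** *In polynomial time one can compute a set $G\subset\Delta$ with $|G|\le C_1\mathrm{OPT}$, where $C_1=2A(2)/\varepsilon$, and a point $g_i\in G$ for every item, such that the following holds. If $q\in\Pi$ and $\sum_{i\in S}s_i(q)\le1$, then*

$$\sum_{i\in S}\max\{s_i(q),s_i(g_i)\}\le(1+\varepsilon)^2 .$$

*Proof.* Consider the facility location LP

$$\min\Big\{\varepsilon\sum_{q\in\Pi}y_q+\sum_{i\in N}\sum_{q\in\Pi}s_i(q)x_{iq}\ \Big|\ \sum_{q}x_{iq}=1,\ \ 0\le x_{iq}\le y_q\Big\}.$$

Its value is at most $(1+\varepsilon)\mathrm{OPT}$, so an optimal solution has $\sum_qy_q\le2\,\mathrm{OPT}/\varepsilon$. Let $\alpha_i$ be optimal dual variables of the equations. Dual feasibility gives

$$\sum_{i\in N}(\alpha_i-s_i(q))^+\le\varepsilon\qquad\text{for all }q\in\Pi.\tag{3}$$

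Let $P_i=\{q\in\Pi\mid s_i(q)\le\alpha_i\}$. By complementary slackness, $x_{iq}>0$ implies $q\in P_i$, so $\sum_{q\in P_i}y_q\ge1$. Let $\mu_i$ be the componentwise minimum of $P_i$. Lemma 2.2 gives $s_i(\mu_i)\le\alpha_i$.

Scan the items by non-decreasing $r(\mu_i)$. Select item $i$ if $P_i$ is disjoint from the sets of all items selected before. At most $2\,\mathrm{OPT}/\varepsilon$ items are selected. Let $G$ be the union of the nets of the zones $Z(\mu_j,r(\mu_j),2)$ over the selected items $j$.

For every item $i$, there are a selected item $j$ with $r(\mu_j)\le r(\mu_i)$ and a point $q\in P_i\cap P_j$. Since $r(q)\le r(\mu_j)\le r(\mu_i)$, the segment $[q,\mu_i]$ contains a point $x$ with $r(x)=r(\mu_j)$. By Lemma 2.2 and (2), we have $s_i(x)\le\alpha_i$ and $\|x-\mu_j\|\le2r(\mu_j)$. Hence some $g_i\in G$ satisfies $s_i(g_i)\le(1+\varepsilon)\alpha_i$. The claim now follows from (3). ∎

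### 3.2. The Tree of Clusters

We fix the following constants, in this order:

$$\gamma=\frac{\varepsilon}{10\cdot6^KC_1},\qquad\Lambda=\Big\lceil\frac6\gamma\Big\rceil,\qquad L=\max\Big\{\frac2{\varepsilon^2\gamma},\ 3+\frac{16K}{\varepsilon^3},\ 2\theta^2\Big\},$$

$$A=A(L),\qquad M=\Big\lceil\frac{2C_1(2A+1)}\varepsilon\Big\rceil,\qquad M'=(4\Lambda)^KM.$$

Choose the least $J\ge1$ such that $\Lambda^{-J}$ is smaller than all distances between distinct points of $G$. It is polynomially bounded. Initially all points of $G$ are *live*. For the scales $\sigma=\Lambda^{-J},\dots,\Lambda^{-1}$ in increasing order, repeat the following steps as long as some live point has at least $M$ live points within distance $\sigma$.

1. Choose a live point $c$ with the largest number $n_c$ of live points within distance $\sigma$.
2. Choose $\rho\in[\sigma,2\sigma]$ such that at most $5\gamma6^Kn_c$ live points $x$ satisfy $\big|\|x-c\|-\rho\big|\le2\gamma\sigma$. Call these points *border points*.
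3. Create a *cluster* $v$ with centre $c_v=c$, scale $\sigma_v=\sigma$ and radius $\rho_v=\rho$. Its *ball* is $\{x\mid\|x-c_v\|\le\rho_v\}$. The live points in the ball form its set $Y_v$ of *members*. They cease to be live.

When a scale is finished, the centres of its clusters become live again, each *representing* its cluster. After the last scale we create the *root*, with centre 0, scale 1 and radius 2, whose members are all live points. The *children* of $v$ are the clusters represented by its members. This defines a tree in which a child of $v$ has scale at most $\sigma_v/\Lambda$.

Step 2 is always possible. A cube of side $\sigma$ contains at most $n_c$ live points, so at most $6^Kn_c$ live points lie within distance $3\sigma$ of $c$. The radii $\sigma(1+5\gamma l)$ with $l=0,\dots,\lfloor1/(5\gamma)\rfloor$ give at least $1/(5\gamma)$ disjoint shells within that distance.

The *zone of $v$* is $Z(c_v,\sigma_v,L)$. The set $H$ of *hubs* consists of all border points and the nets of the zones of all clusters. We denote the net of the root by $H_0$; it contains 0. The *price* of item $i$ is

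$$p_i=\min_{h\in H}s_i(h)<1 .$$

By Lemma 2.3,

$$p_i\le(1+\varepsilon)s_i(x)\quad\text{whenever }x\text{ lies in the zone of a cluster.}\tag{4}$$

Hubs are so few that we can afford one partly filled bin at each of them. Sending an item to its best hub therefore costs essentially $p_i$ bins.

**Lemma 3.2.** *Let $V$ be the number of clusters.*

(a) *Every cluster has at most $M'$ members.*

(b) *$|H|\le\varepsilon\mathrm{OPT}+AV$ and $(2A+1)V\le\varepsilon\mathrm{OPT}+2A+1$.*

(c) *If $x$ lies in the ball of $u$ or of a descendant of $u$, then $\|x-c_u\|\le\rho_u+\gamma\sigma_u/2\le3\sigma_u$.*

*Proof.* (a) No cluster is created at the first scale. After scale $\sigma/\Lambda$, a cube of side $\sigma/\Lambda$ contains at most $M-1$ points that stayed live. It contains at most one centre of that scale, since these centres are more than $\sigma/\Lambda$ apart. A ball of scale $\sigma$ is covered by $(4\Lambda)^K$ such cubes.

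(b) A cluster $v$ other than the root has $|Y_v|\ge n_c\ge M$, and it permanently removes $|Y_v|-1\ge|Y_v|/2$ points. These clusters therefore have at most $2|G|$ members in total. Thus $V\le2|G|/M+1$, and there are at most $10\gamma6^K|G|\le\varepsilon\mathrm{OPT}$ border points.

(c) The centre of a child of $u$ lies in the ball of $u$. By induction, all balls in the subtree of this child lie within distance $3\sigma_u/\Lambda\le\gamma\sigma_u/2$ of its centre. ∎

### 3.3. Interaction between Clusters

We order the clusters by their time of creation. For a position $q$, let $v(q)$ be the first cluster $v$ with $\|q-c_v\|\le\rho_v+\gamma\sigma_v$. We call $q$ *interior* if it lies in the zone of no cluster and $\|q-c_v\|\le\rho_v-\gamma\sigma_v$ for $v=v(q)$.

The *owner* of item $i$ is the first cluster $u$ whose ball contains $z_i$ and for which $r(z_i)\le\sigma_u$. The root qualifies in both definitions, so $v(q)$ and the owner exist. Let $N_u^\downarrow$ be the set of items owned by $u$ or by a descendant of $u$. By Lemma 3.2(c),

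$$\|z_i-c_u\|\le3\sigma_u\quad\text{and}\quad r(z_i)\le\sigma_u\qquad\text{for }i\in N_u^\downarrow.\tag{5}$$

The next lemma shows that bins at non-interior positions can be replaced by hubs.

**Lemma 3.3.** *Let $q\in\Delta$ and $i\in N$. Then $p_i\le(1+\varepsilon)\max\{s_i(q),s_i(g_i)\}$, or $q$ is interior and $g_i\in Y_{v(q)}$.*

*Proof.* Let $v=v(q)$. If $q$ lies in the zone of a cluster, (4) applies. Assume it does not, so that $r(q)<\sigma_v/L$.

Suppose first that $g_i$ is a member of a cluster $u$ created before $v$. Then $\|q-g_i\|>\gamma\sigma_u\ge\sigma_u/L$. If $r(g_i)\ge\sigma_u/L$, then $g_i$ lies in the zone of $u$. Otherwise, by Lemma 2.2, the segment $[g_i,g_i\wedge q]$ contains a point with residual $\sigma_u/L$, and this point lies in the zone of $u$. In both cases Lemma 2.2 and (4) give the bound on $p_i$.

Otherwise $g_i$ is live when $v$ is created. If $\|q-g_i\|\ge\gamma\sigma_v$, the segment $[q,q\wedge g_i]$ contains a point with residual $\sigma_v/L$. This point lies in the zone of $v$, and the bound follows as before.

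Now let $\|q-g_i\|<\gamma\sigma_v$. If $q$ is interior, then $g_i\in Y_v$. If it is not, then $g_i$ is a border point, and hence $p_i\le s_i(g_i)$. ∎

An interior bin may contain items owned by other clusters. Those that are not almost free at a hub must come from descendants of much smaller scale.

**Lemma 3.4.** *Let $q$ be interior and $v=v(q)$. Let $i$ be an item that is not owned by $v$ and satisfies $p_i>4\varepsilon s_i(q)$. Then $i\in N_u^\downarrow$ for a child $u$ of $v$, and*

$$\sigma_u\le\frac{\varepsilon\,r(q)}{16K},\qquad p_i\le(1+\varepsilon)^2s_i(q).$$

*Proof.* Let $\lambda=\max\{\varphi_i(q),a_i/\varepsilon\}$, $x=t_i(\lambda)$ and $R=r(x)$. Then $\lambda\le w_i(q)/\varepsilon$, $x\le q$ and $x\le z_i$. By (2),

$$R\ge\max\{r(q),\ r(z_i),\ \|q-z_i\|\}.\tag{6}$$

*Step 1: $R<\gamma\sigma_v/2$.* Since $q$ is interior, $r(q)<\sigma_v/L$. Suppose that $R\ge\sigma_v/(\varepsilon^2L)$. Then $[q,x]$ contains a point $y$ with $r(y)=\sigma_v/(\varepsilon^2L)\le\sigma_v$. By (2), $y$ lies in the zone of $v$. By Lemma 2.4(b), $w_i(y)\le w_i(x)\le2w_i(q)/\varepsilon$, so $s_i(y)\le2\varepsilon s_i(q)$. Then (4) gives $p_i\le4\varepsilon s_i(q)$, a contradiction. Hence $R<\sigma_v/(\varepsilon^2L)\le\gamma\sigma_v/2$.

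*Step 2: the child $u$.* By Step 1 and (6), $z_i$ lies in the ball of $v$ and $r(z_i)\le\sigma_v$. So the owner of $i$ was created before $v$. On the path from this owner to the root, let $u$ be the last cluster created before $v$. Then $i\in N_u^\downarrow$.

The definition of $v(q)$ gives $\|q-c_u\|>\rho_u+\gamma\sigma_u$. With Lemma 3.2(c) we obtain

$$R\ge\|q-z_i\|>\gamma\sigma_u/2.\tag{7}$$

Together with Step 1 this shows $\sigma_u<\sigma_v$. Therefore $c_u$ is live and represents $u$ when $v$ is created. Moreover,

$$\|c_u-q\|\le3\sigma_u+R\le3\sigma_v/\Lambda+\gamma\sigma_v/2\le\gamma\sigma_v .$$

As $q$ is interior, $c_u\in Y_v$. Thus $u$ is a child of $v$.

*Step 3: a hub for item $i$.* Let $R'=\min\{R,\sigma_u\}$. By (5) and (6), $r(z_i)\le R'\le R$. So there is a $\lambda'\in[a_i/\varepsilon,\lambda]$ with $r(t_i(\lambda'))=R'$. The point $t_i(\lambda')\le z_i$ lies within distance $4\sigma_u$ of $c_u$ by (2) and (5). Its residual is at least $\gamma\sigma_u/2\ge\sigma_u/L$ by (7). It therefore lies in the zone of $u$, and (4) and Lemma 2.4(b),(c) give

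$$p_i\le(1+\varepsilon)^2\frac{\lambda'}{R'}\le(1+\varepsilon)^2\frac\lambda R.\tag{8}$$

*Step 4: the two bounds.* From (8) we get $4\varepsilon w_i(q)/r(q)<p_i\le4w_i(q)/(\varepsilon R)$, and hence $r(q)>\varepsilon^2R$. By (7), $r(q)>\sigma_u/L$. Since $q$ is not in the zone of $u$, it follows that $\|q-c_u\|>L\sigma_u$. By (5) and (6), $R>(L-3)\sigma_u$. Consequently

$$r(q)>\varepsilon^2(L-3)\sigma_u\ge16K\sigma_u/\varepsilon.$$

Finally, $R>\sigma_u\ge r(z_i)$ implies $x\ne z_i$, so $\lambda=\varphi_i(q)\le w_i(q)$. As $R\ge r(q)$, inequality (8) gives $p_i\le(1+\varepsilon)^2s_i(q)$. ∎

After a small shift of the bin, all items from such a child become interchangeable. For $q\in\Delta$, let $q^+$ arise by adding $\varepsilon r(q)/(2K)$ to every entry. Then $r(q^+)=(1-\varepsilon/2)r(q)$, and so $s_i(q^+)\le(1+\varepsilon)s_i(q)$ for all $i$. We put

$$\hat s_u(q)=\max\{s_j(q)\mid j\in N_u^\downarrow\},$$

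with value 0 if $N_u^\downarrow$ is empty.

**Lemma 3.5.** *If $\sigma_u\le\varepsilon r(q)/(16K)$, then $\hat s_u(q^+)\le(1+\varepsilon)^2s_i(q)$ for every $i\in N_u^\downarrow$.*

*Proof.* Let $j\in N_u^\downarrow$. By (2) and (5), both $t_i(0)$ and $t_j(0)$ lie within distance $4\sigma_u$ of $c_u$. Every entry of $q^+-q$ is at least $8\sigma_u$. Hence $t_j(0)-q^+\le t_i(0)-q$, and so $\varphi_j(q^+)\le\varphi_i(q)$.

The point $t_j(\varphi_j(q^+))\le q^+$ has residual at least $r(q^+)>\sigma_u\ge r(z_j)$. By monotonicity, $\varphi_j(q^+)>a_j/\varepsilon$. Lemma 2.4(a) now gives

$$w_j(q^+)\le(1+\varepsilon)\varphi_j(q^+)\le(1+\varepsilon)w_i(q).$$

Dividing by $r(q^+)\ge r(q)/(1+\varepsilon)$ completes the proof. ∎

## 4. A Dynamic Programming Algorithm for the K-Band RBP

In this section we assume that $\Gamma_K>\theta$ or that all unscaled peak weights are at most $B/\theta$. Item $i$ is *large* if $s_i(0)>1/\theta$ and *small* otherwise. Any $\theta$ small items form a feasible set, by Lemma 2.1. For the analysis, we fix an optimal packing and, for each of its bins, a position in $\Pi$ as in Lemma 2.1.

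### 4.1. Large Items

Large items exist only if $\Gamma_K>\theta$. In that case any $\theta$ items can reach their peak weights together. So a feasible bin contains fewer than $\theta$ large items, and their peak weights sum to at most 1. If a bin of the optimal packing has position $q$ and contains a large item $i$, then

$$r(q)\ge w_i(q)\ge s_i(0)-\frac1{\Gamma_K}>\frac1\theta-\frac1{\theta+1}\ge\frac1L .$$

Thus $q$ lies in the zone of the root. We label the bin with a hub $h\in H_0$ at which its total size is at most $1+\varepsilon$. Let $n_h^*$ be the number of bins labelled $h$, and let $\ell_h^*$ be the total size at $h$ of their large items.

A *pre-packing* sets some large items aside and packs the others into feasible bins with labels from $H_0$. We define $n_h$ and $\ell_h$ for it in the same way.

**Lemma 4.1.** *One can compute in polynomial time a list of pre-packings, each of which sets aside at most $\varepsilon\mathrm{OPT}+C_2$ items for a constant $C_2$. One of them satisfies $n_h\le n_h^*$ and $\ell_h\le\ell_h^*+\varepsilon n_h^*$ for all $h\in H_0$.*

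*Proof.* Classify the large items by the vector $\big(\lceil\min\{s_i(h),3\}\,\theta/\varepsilon\rceil\big)_{h\in H_0}$. Let $C_2$ be the number of possible vectors. Sort a class with $n'$ items by non-increasing peak weight and cut it into consecutive groups of $\lceil\varepsilon n'/\theta\rceil$ items, the last possibly smaller. Set aside the first group of each class. There are at most $\theta\,\mathrm{OPT}$ large items, so at most $\varepsilon\mathrm{OPT}+C_2$ are set aside.

A *pattern* consists of a label and a multiset of fewer than $\theta$ of the remaining groups. There are constantly many patterns. Enumerate all choices of pattern multiplicities that use up the remaining groups exactly. Fill the patterns arbitrarily, and keep the result if the peak weights in each bin sum to at most 1.

In the optimal packing, let every remaining large item take the place of a distinct item from the preceding group of its class, and leave the other places empty. For the resulting multiplicities, any filling puts into each place an item whose peak weight is no larger than before. Its size at the label is larger by at most $\varepsilon/\theta$. This pre-packing is kept and has the stated properties. ∎

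### 4.2. Small Items

For the moment, small items may be split. Let $N_v$ be the set of small items owned by $v$, and put $F=\lceil M'/\varepsilon\rceil$. A *plan* consists of a pre-packing from the list and, for every cluster $v$:

- an export bound $e_v\in\{0,\dots,n\}$, which is 0 for the root;
- non-negative integers $\kappa_{vh}$ for $h\in H_0$, such that $\kappa_h:=\sum_v\kappa_{vh}\le2n+V$;
- at most $F$ *own bins* $b$ with positions $q_b\in\Pi\cup\{q^+\mid q\in\Pi\}$;
- a set $Y_v'\in\{\emptyset,Y_v\}$ of *private hubs*, treated as disjoint from $H$;
- a non-negative solution of the following system, where $u$ ranges over the children of $v$:

$$\begin{aligned}
\sum_bx_{ib}+\sum_{h\in H\cup Y_v'}x_{ih}+x_i^\uparrow&=1&&\text{for } i\in N_v,&&\text{(9a)}\\
\sum_b\xi_{ub}+\xi_u^\uparrow&=e_u&&\text{for all }u,&&\text{(9b)}\\
\sum_{i\in N_v}s_i(q_b)x_{ib}+\sum_u\hat s_u(q_b)\xi_{ub}&\le1&&\text{for all }b,&&\text{(9c)}\\
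\sum_{i\in N_v}x_i^\uparrow+\sum_u\xi_u^\uparrow&\le e_v+1,&& &&\text{(9d)}\\
\sum_{i\in N_v}s_i(h)x_{ih}&\le\kappa_{vh}&&\text{for }h\in H_0.&&\text{(9e)}
\end{aligned}$$

The variable $\xi_{ub}$ reserves room in bin $b$ for that many arbitrary items from $N_u^\downarrow$. Variables with an arrow describe what is passed to the parent.

The *local cost* of $v$ is the number of its own bins plus

$$|Y_v'|+\sum_{i\in N_v}\ \sum_{h\in(H\setminus H_0)\cup Y_v'}s_i(h)x_{ih}.$$

The *cost* of the plan is the sum of the local costs plus $\sum_{h\in H_0}\max\{n_h,\ell_h+\kappa_h\}$.

A *fractional packing* assigns all items to bins with positions, splitting only small items. Each of its bins has total size at most 1 or is a feasible set of large items.

**Lemma 4.2.** *A plan of minimum cost can be found in polynomial time. A plan of cost $W$ can be turned in polynomial time into a fractional packing with at most $W+|H|+V+\varepsilon\mathrm{OPT}+C_2$ bins.*

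*Proof.* Given $e_v$, the values $e_u$ of the children and the vector $\kappa'=(\kappa_{vh})_h$, let $\operatorname{loc}_v(e_v,(e_u),\kappa')$ be the least local cost of $v$, or $\infty$ if (9) cannot be satisfied. We compute it by trying all choices of own bins and private hubs and solving an LP for each.

Let $f(v,e,\kappa)$ be the least sum of local costs in the subtree of $v$, given that $e_v=e$ and that the $\kappa$-vectors of this subtree sum to $\kappa$. Then

$$f(v,e,\kappa)=\min\Big\{\operatorname{loc}_v(e,(e_u),\kappa')+\sum_uf(u,e_u,\kappa^u)\ \Big|\ \kappa'+\sum_u\kappa^u=\kappa\Big\},$$

where the minimum is also taken over the $e_u$. The number of children, $F$ and $|H_0|$ are bounded by constants, so the table can be filled in polynomial time. At the root we try every $\kappa$ with every pre-packing.

To realize a plan, process the clusters from the leaves upwards. We maintain that the small items of $N_v^\downarrow$ that are still unassigned after $v$ have total mass at most $e_v$. Here a whole item has mass 1.

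At $v$, distribute $N_v$ according to $x$. Distribute the unassigned mass of each child $u$ in proportion to the variables in (9b). By (9c) and the definition of $\hat s_u$, no own bin is overfull. By (9d), the remaining mass is at most $e_v+1$. Put the excess over $e_v$ into one new bin at position 0, where all sizes are less than 1. Nothing remains after the root.

At every private hub and every hub outside $H_0$, open $\lfloor s\rfloor+1$ bins, where $s$ is the total size sent there. At $h\in H_0$, open $\lfloor\max\{n_h,\ell_h+\kappa_h\}\rfloor+1$ bins, counting the $n_h$ pre-packed ones. Those that are not full have total spare capacity greater than $\kappa_h$. At each hub, spread the small items in proportion to spare capacity. Finally, give every item that was set aside a bin of its own. The stated bound follows. ∎

**Lemma 4.3.** *There is a plan of cost at most $(1+9\varepsilon)\mathrm{OPT}+AV$.*

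*Proof.* Take the pre-packing singled out in Lemma 4.1. Call a cluster $v$ *crowded* if more than $F$ bins of the optimal packing have an interior position $q$ with $v(q)=v$. Put $Y_v'=Y_v$ for crowded clusters and $Y_v'=\emptyset$ for all others.

We convert each bin of the optimal packing according to its position $q$. We charge it for the own bin it creates, if any, and for the size it sends to hubs.

*Case 1: the bin contains a large item.* Send its small items to its label $h$. By Lemma 4.1, the size sent to $h$ in this case plus $\ell_h$ is at most $(1+2\varepsilon)n_h^*$. Also $n_h\le n_h^*$. We charge the bin $1+2\varepsilon$.

In the remaining cases the bin contains only small items.

*Case 2: $q$ is not interior.* Send every item to its best hub. By Lemmas 3.3 and 3.1, the charge is at most $(1+\varepsilon)^3$.

*Case 3: $q$ is interior and $v=v(q)$ is crowded.* Send each item not owned by $v$ to its best hub. By Lemma 3.4 and $4\varepsilon\le1$, its price is at most $(1+\varepsilon)^2s_i(q)$. Send each item owned by $v$ to its best hub or to the private hub $g_i$, according to which alternative of Lemma 3.3 holds. By Lemma 3.1 the total size is at most $(1+\varepsilon)^4\le1+6\varepsilon$. A further charge of $\varepsilon$ per bin pays for $|Y_v'|\le M'\le\varepsilon F$.

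*Case 4: $q$ is interior and $v=v(q)$ is not crowded.* The bin becomes an own bin of $v$ and keeps its items from $N_v$. Its other items with $p_i\le4\varepsilon s_i(q)$ go to their best hubs, at a charge of at most $4\varepsilon$. Call the remaining items *imports*, and let $\beta$ be their total size at $q$. Lemma 3.4 applies to each import.

If $\beta\le3\varepsilon$, send all imports to their best hubs and keep the position $q$.

Otherwise send the fraction $3\varepsilon/\beta$ of each import to its best hub and move the bin to $q^+$. Pass the rest of each import up the tree from its owner to $v$. Count it in $\xi_{ub}$, where $u$ is the child through which it arrives and $b$ is the present bin. The retained contents have size at most $1-3\varepsilon$ at $q$. By Lemma 3.5, the left-hand side of (9c) is at most $(1+\varepsilon)^2(1-3\varepsilon)\le1$.

In both subcases the charge is at most $1+4\varepsilon+3\varepsilon(1+\varepsilon)^2\le1+9\varepsilon$.

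It remains to choose the integers. Let $E_u\le n$ be the mass passed from $u$ to its parent, and put $e_u=\lfloor E_u\rfloor$. If $E_u>0$, multiply the variables $\xi_{ub}$ and $\xi_u^\uparrow$ by $e_u/E_u$. Then (9a)–(9c) hold, and the left-hand side of (9d) is at most $E_v\le e_v+1$.

Let $\kappa_{vh}$ be the left-hand side of (9e), rounded up. Every item sent to a hub of $H_0$ has size at most 2 there, so $\kappa_h\le2n+V$. The rounding adds at most $|H_0|V\le AV$ to the cost. The rest of the cost is covered by the charges, each of which is at most $1+9\varepsilon$. ∎

### 4.3. The Approximation Guarantee

**Theorem 4.4.** *Fix $K$, $\varepsilon>0$ and an integer $\theta\ge1$. Consider instances of the $K$-band RBP in which $\Gamma_K>\theta$ or all peak weights are at most $B/\theta$. There is a polynomial algorithm that computes $m\le(1+\varepsilon)\mathrm{OPT}$ feasible bins containing all but at most $m$ items. Any $\theta$ of the items left out fit into one bin.*

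*Proof.* It suffices to achieve $m\le(1+13\varepsilon)\mathrm{OPT}$ for rational $\varepsilon\le\frac14$. Let $C_3=C_2+2A+1$.

First, for $m=1,\dots,\lceil C_3/\varepsilon\rceil$, search directly for a fractional packing into $m$ bins. Skip $m$ if there are more than $\theta m$ large items. Otherwise try all $m$-tuples of positions from $\Pi$ and all assignments of the large items, and solve an LP for the small items. The search succeeds for $m=\mathrm{OPT}$ if this value is reached, so the first success has $m\le\mathrm{OPT}$.

If the search fails, then $C_3\le\varepsilon\mathrm{OPT}$. Lemmas 4.2, 4.3 and 3.2(b) give a fractional packing with

$$m\le(1+11\varepsilon)\mathrm{OPT}+(2A+1)V+C_2\le(1+12\varepsilon)\mathrm{OPT}+C_3\le(1+13\varepsilon)\mathrm{OPT}.$$

In either case, fix the positions and the large items. The fractional assignments of the $n_s$ small items to the bins of total size at most 1 form a non-empty polytope. Apart from non-negativity, it is described by $n_s$ equations and at most $m$ inequalities. A vertex has at most $n_s+m$ positive entries, so it splits at most $m$ items. Leave these out. All bins are then feasible by Lemma 2.1, and all items left out are small. ∎

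**Corollary 4.5.** *For fixed $K$ and $\varepsilon>0$, all items can be packed in polynomial time into at most*

(a) *$(2+\varepsilon)\mathrm{OPT}$ bins;*

(b) *$\big(1+\frac1{\Gamma_K-1}+\varepsilon\big)\mathrm{OPT}+1$ bins if $\Gamma_K\ge2$;*

(c) *$\frac32\mathrm{OPT}$ bins if $\Gamma_K\ge4$;*

(d) *$\big(1+\frac1\theta+\varepsilon\big)\mathrm{OPT}+1$ bins if all peak weights are at most $B/\theta$ for an integer $\theta\ge1$.*

*Proof.* Theorem 4.4 gives a packing into $m+\lceil m/\theta\rceil$ bins. Apply it with accuracy $\varepsilon/4$. For (a) take $\theta=1$. For (b) take $\theta=\min\{\Gamma_K-1,\lceil2/\varepsilon\rceil\}$, and for (d) cap $\theta$ at $\lceil2/\varepsilon\rceil$ in the same way.

For (c), first test whether $N$ is feasible. If it is not, use $\theta=3$ and accuracy $1/20$. For $2\le\mathrm{OPT}<20$ we have $m\le\mathrm{OPT}$, and $\mathrm{OPT}+\lceil\mathrm{OPT}/3\rceil\le\frac32\mathrm{OPT}$. For $\mathrm{OPT}\ge20$ the number of bins is at most $(4m+2)/3\le1.4\,\mathrm{OPT}+\frac23\le\frac32\mathrm{OPT}$. ∎

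## 5. Limits of Approximation

We return to unscaled weights. The ratio 3/2 in Corollary 4.5(c) is optimal unless P = NP, because zero deviations give classical bin packing. We now check that the order of the excess in (b) and the restriction to fixed $K$ are also necessary. The first statement extends the non-existence of an asymptotic scheme, shown in [4] for Γ = 1, to every budget.

**Proposition 5.1.** *Fix $K$ and the budgets, and let $\Gamma=\Gamma_K$. Unless P = NP, no polynomial algorithm always uses at most $\beta\,\mathrm{OPT}+c$ bins for constants $\beta<1+\frac1{2\Gamma+2}$ and $c$.*

*Proof.* Choose an integer $T$ with $2\beta T+c<2T+T/(\Gamma+1)$, and let $D=7\Gamma^2T$. Take an instance of PARTITION consisting of positive integers with sum $2X$. We may assume that none exceeds $X/D$: adding $2D$ equal numbers larger than the original sum achieves this and preserves the answer.

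Let $r_j=\Gamma X(DX)^{T-j}$ and $B=r_1$. For each $j=1,\dots,T$ create a copy of the instance. In copy $j$, the number $x$ becomes an item with nominal weight $xr_j/X$ and deviation $(B-r_j)/\Gamma$ in band $K$. All other deviations are zero. If a partition exists, then $\mathrm{OPT}\le2T$.

Suppose that no partition exists, and consider a packing into $2T+E\le3T$ bins. The *level* of a bin is the largest $j$ such that it contains at least $\Gamma$ items from the copies $j,\dots,T$, or 0 if there is no such $j$. An item is *displaced* if the index of its copy exceeds the level of its bin. Each bin has fewer than $\Gamma$ displaced items, so there are at most $3\Gamma T$ in total.

Consider a bin of level $j\ge1$ with $f$ displaced items. Its deviation is at least $B-r_j+f(1-1/D)r_j/\Gamma$. Hence its nominal weight is at most $r_j\big(1-f(1-1/D)/\Gamma\big)$. In particular, it contains no item of an earlier copy.

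Let the $m_j$ bins of level $j$ contain $f_j$ displaced items in total. These bins hold all items of copy $j$ that are not displaced, so

$$2-\frac{3\Gamma T}D+\frac{f_j}\Gamma-\frac{3T}D\le m_j .$$

By the choice of $D$ and integrality, $f_j\le\Gamma(m_j-2)$. In particular $m_j\ge2$. Including the bins of level 0, at most $\Gamma E$ items are displaced.

At least $T-E$ copies have $m_j=2$. Each of them has a displaced item, since otherwise its two bins would give a partition. Thus $T-E\le\Gamma E$, and $\mathrm{OPT}\ge2T+T/(\Gamma+1)$. The algorithm would therefore decide PARTITION. ∎

**Proposition 5.2.** *If $K$ is part of the input, no constant ratio is achievable in polynomial time unless P = NP. This holds even if all budgets equal an arbitrary fixed $\Gamma$.*

*Proof.* SET COVER has no constant-ratio approximation unless P = NP [9]. Let $U_1,\dots,U_K$ with $K\ge2$ cover a ground set. For each element $e$, create $K^2\Gamma$ identical items of nominal weight 0. Their deviation in band $k$ is $2k$ if $e\in U_k$ and $2k+1$ otherwise. Let $B=\Gamma\sum_k(2k+1)-1$.

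The items of all elements of one set $U_k$ fit into one bin. So OPT is at most the size of a smallest cover.

Conversely, take a packing into $m$ bins. If $m\ge K$, a cover by at most $m$ sets is trivial. Otherwise every element is *heavy* in some bin, meaning that the bin holds at least $K\Gamma$ of its items. Suppose the heavy elements of a bin lie in no common set $U_k$. Then we can fill each band $k$ with $\Gamma$ items of a heavy element outside $U_k$, using no item twice. This gives load $B+1$, a contradiction. Hence the packing yields a cover by at most $m$ sets. ∎

## 6. Conclusions

For a fixed number of bands, multi-band robust bin packing has an approximation scheme up to one item per bin. The best achievable asymptotic ratio is 1 + Θ(1/Γ_K) unless P = NP, with constants that do not depend on K. The tree of clusters takes over the role that the order of deviations plays for a single band.

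Some questions remain open. For Γ_K ≥ 2, the optimal asymptotic excess lies between 1/(2Γ_K+2) and 1/(Γ_K−1), and we have not determined it. We have not established the absolute ratio 3/2 for Γ_K ≤ 3. Finally, the degree of the running time grows quickly with K and 1/ε, so the algorithm is not practical in its present form.
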